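# Near-Optimal Level Set Estimation for Stationary Gaussian Processes on Grids, With or Without the Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation asks where an unknown function exceeds a threshold, given costly and noisy measurements. The standard guarantees for Gaussian process (GP) methods require the kernel and do not say how far the methods are from optimal. We compare against the best policy for the prior at hand, for every stationary unit-variance GP on a rectangular grid, with fixed dimension, noise level and threshold. Suppose that some policy that knows the kernel misclassifies an expected fraction $\epsilon$ of the grid using $T$ measurements on average. We prove two results, each up to polylogarithmic factors in both error and cost. (1) The LSE algorithm of Gotovos et al., given the kernel, attains accuracy $\epsilon$ at every point, with high probability, at expected cost $T$. (2) A single algorithm that is told neither the kernel nor $T$ misclassifies an expected fraction $\epsilon$ at expected cost $T$. This second algorithm is not computationally efficient. Both results follow from a structure theorem: if any policy is cheap, then the process is nearly low-dimensional close to the threshold. Without stationarity, LSE can cost almost $1/\epsilon$ times as much as the best policy.

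## 1 Introduction

In many sensing tasks the goal is a map of the region where some quantity is too high. A boat that surveys a lake for algae, for example, must report where the concentration exceeds a safety limit. Precise values elsewhere are of little use, and every reading takes time.

Gotovos *et al.* [2013] approach this task with the LSE algorithm. It models the function as a sample from a known Gaussian process, classifies points using confidence bounds, and measures only at points that remain unclassified. In their experiments it needs far fewer measurements than maximum variance sampling. Their analysis leaves two questions open.

The first is whether a much better policy exists. Their bound is expressed through the information gain of the whole domain, so it does not register any benefit from concentrating near the threshold. For $n$ independent function values it is of order at least $n/\epsilon^2$, although about $n/\epsilon$ measurements suffice on average. Nor is it clear that classified points can safely be ignored, since they may be the best places to learn about the unclassified ones.

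The second is whether the savings depend on knowing the kernel. Gotovos *et al.* select a kernel family by hand and fit it on separate data. A policy that is given the true kernel can exploit any smoothness, periodicity or additive structure that it contains. Discovering such structure might require exploring the whole domain, which would cancel the savings.

We answer both questions, up to logarithmic factors, for all stationary unit-variance processes on rectangular grids. We assume no smoothness, decay of correlations or parametric form.

**Related work.** Bryan *et al.* [2005] introduced the straddle heuristic, on which LSE builds. Bogunovic *et al.* [2016] allow measurements at classified points and handle varying costs and noise. Shekhar and Javidi [2019] obtain sharper upper bounds through multiscale partitions. These analyses assume a known kernel and give no matching lower bound for a given prior.

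For a fixed unknown function, Mason *et al.* [2022] prove instance-dependent bounds that are nearly optimal for linear models. Bachoc *et al.* [2021] and Zheng *et al.* [2026] determine worst-case rates over smoothness classes. Our benchmark is the best policy for one particular prior. Comparisons of that kind are known in Bayesian active learning over finitely many hypotheses [Golovin *et al.*, 2010; Chen *et al.*, 2017], where the prior is given to the algorithm.

Measuring only where the label is in doubt goes back to Cohn *et al.* [1994]. In linear bandits, it is known that sampling discarded options can help [Soare *et al.*, 2014], and our nonstationary example uses this effect.

For unknown kernels, Berkenkamp *et al.* [2019] study optimization with unknown hyperparameters. Avron *et al.* [2019] give a kernel-independent sampling distribution for reconstructing a signal on an interval, and Meyer and Musco [2020] bound the cost of tuning the kernel in that problem. We know of no published result that matches the optimal known-kernel level set policy across all stationary kernels.

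**Contributions.** With dimension, noise level and threshold fixed, and up to polylogarithmic factors in error and expected cost, we show the following.

- For every stationary unit-variance GP on a grid, LSE matches the best policy. So does every other rule that measures only unclassified points (Theorem 1).
- For the same priors, the cost of the best policy bounds the approximate dimension of the process near the threshold (Theorem 2).
- For the same priors, one algorithm matches the best known-kernel policy in misclassified fraction without being told the kernel. It uses exhaustive search (Theorem 3).
- For some nonstationary unit-variance priors, LSE loses a factor $1/\epsilon$ (Theorem 4).

## 2 Background and Problem Statement

Let $D=\{1,\dots,m_1\}\times\dots\times\{1,\dots,m_d\}$ and $n=|D|$. For a threshold $h$, the target is $H=\{x\in D: f(x)>h\}$. A measurement at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. A *policy* chooses each $x_t\in D$ from past observations and private randomness, stops after $N$ measurements, and returns a set $\hat H$.

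The *band* of width $\tau$ is
$$B(\tau)=\{x\in D:|f(x)-h|\le\tau\}.$$
We judge a solution in two ways. Its *error* is $\mathrm{err}=|\hat H\triangle H|/n$. Following Gotovos *et al.* [2013], it is *$\alpha$-accurate* if $\hat H\triangle H\subseteq B(\alpha)$.

**Gaussian processes.** By a *stationary unit-variance GP* we mean a centered Gaussian process on $\mathbb Z^d$ with covariance $k(x-x')$ and $k(0)=1$. This covers any normalized stationary kernel on $\mathbb R^d$ restricted to a regular grid. By Herglotz's theorem,
$$k(z)=\int e_\theta(z)\,S(d\theta),\qquad e_\theta(z)=e^{\mathrm i\theta\cdot z},$$
for a symmetric probability measure $S$ on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. We write $\mu_t$ and $\sigma_t^2$ for the posterior mean and variance after $t$ measurements.

Since $f(x)$ is standard normal, $\mathbb E|B(\tau)|\le\tau n$. Thus a policy that is $\alpha$-accurate with probability $1-\delta$ has expected error at most $\alpha+\delta$.

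**The benchmark.** A pair $(T,\epsilon)$ is *attainable* if some policy satisfies $\mathbb EN\le T$ and $\mathbb E\,\mathrm{err}\le\epsilon$. That policy may depend on $k$ and use unlimited computation. Expectations include the draw of $f$.

**Conventions.** Positive constants $c,C,C_0,\dots$ depend only on $d$, $\sigma$ and $h$, and never on the kernel or the grid size. Unnumbered constants may change from line to line. Throughout, $T\ge1$, $0<\delta\le1/2$, and
$$\Lambda=\log\frac{n}{\epsilon\delta},\qquad a=C_0\epsilon ,$$
where $C_0\ge1$ is fixed in Lemma 4. We assume that $\epsilon>0$ is small enough that $a\le1/2$.

## 3 The LSE Algorithm Revisited

LSE takes the kernel and an accuracy parameter $\alpha$. At step $t$ it forms the intervals
$$Q_t(x)=\big[\mu_{t-1}(x)\pm\beta_t^{1/2}\sigma_{t-1}(x)\big],\qquad \beta_t=2\log\frac{n\pi^2t^2}{6\delta}.$$

**Classification.** An unclassified point is labeled high once $\min Q_t(x)+\alpha>h$. Failing that, it is labeled low once $\max Q_t(x)-\alpha\le h$. Labels are final. The original description intersects successive intervals, which gives the same labels. The algorithm stops when the set $U_t$ of unclassified points is empty.

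**Sample selection.** LSE measures the point of $U_t$ with the largest ambiguity score. Our analysis uses only that $x_t\in U_t$.

**Theoretical analysis.** The first result replaces the information gain with the cost of the best policy.

**Theorem 1.** *Let $f$ be a stationary unit-variance GP, and let $(T,\epsilon)$ be attainable on the grid $D$. For any $\alpha\ge C_1\epsilon\sqrt\Lambda$, LSE with the true kernel returns an $\alpha$-accurate solution with probability at least $1-\delta$, and*
$$\mathbb EN\le C\Lambda^{d+6}\,T.$$
*The same holds for every rule that chooses $x_t\in U_t$ from past observations.*

The competing policy needs to be right only on average over the grid, whereas LSE is accurate at every point. The freedom in the selection rule is also useful. A mobile sensor may always move to the nearest unclassified point and retain the bound on its number of measurements.

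Theorem 1 rests on the following structural fact.

**Theorem 2.** *Let $f$ be a stationary unit-variance GP, and let $(T,\epsilon)$ be attainable on the grid $D$. Then there are a nonrandom symmetric set $\Theta\subseteq\mathbb T^d$ with $S(\Theta^c)\le2a^2$, an event $\mathcal A$ of probability at least $1-e^{-10\Lambda}$, and nonnegative random variables $r(\tau)$ such that, for every $\tau\ge a\sqrt\Lambda$:*

1. $\mathbb E\,r(\tau)\le C\Lambda^{d+4}\,\epsilon\tau T$.
2. *On $\mathcal A$, there is a subspace $W\subseteq\mathbb C^{B(\tau)}$ of dimension at most $r(\tau)$ such that the restriction of $e_\theta$ to $B(\tau)$ is within Euclidean distance $e^{-4\Lambda}$ of $W$, for every $\theta\in\Theta$.*

In words, after a component of size about $\epsilon$ is discarded, the process has about $\epsilon^2T$ degrees of freedom on the narrowest band. Learning each of them from inside the band costs about $\epsilon^{-2}$ measurements, which gives Theorem 1.

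The proof of Theorem 2 uses the distance $\rho(z)=\sqrt{1-k(z)^2}$ and has three steps.

First, a cheap policy rules out any component of $f$ that has size $a$ and is only weakly correlated along the band. We measure this by an energy with weight $1/(\rho+a)$. Similar weights are classical in the study of Gaussian local times [Geman and Horowitz, 1980].

Second, duality turns the absence of such a component into a convolution filter. The filter passes almost all of the spectrum, and its coefficients are small where $\rho$ is large. This step uses the contraction property of Dirichlet forms [Beurling and Deny, 1959]. Filters of small norm also underlie the denoising theory of Juditsky and Nemirovski [2009].

Third, we split the filter by scales of $\rho$. Repeated application of one piece, starting in the band, visits only a wider band. A Frobenius norm bound, in the spirit of Landau [1967], shows that the piece has few large eigenvalues there. Taking powers makes the contribution of the others exponentially small.

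## 4 The LSE$_{\text{free}}$ Algorithm

Theorem 2 implies that, on a band, $f$ is close to a sum of few sinusoids. Such a sum can be fitted without knowing the kernel, even when describing $f$ on the whole grid would take many more terms.

Let $q=\lceil4de^{5\Lambda}\rceil$, and let $\mathcal G_r$ consist of the functions
$$g(x)=\sum_{l=1}^r\big(b_l\cos(\theta_l\cdot x)+b_l'\sin(\theta_l\cdot x)\big),\qquad b_l,b_l'\in\mathbb R,\quad\theta_l\in\tfrac{2\pi}{q}\mathbb Z^d .$$

Algorithm 1 works on bands of halving width, as in margin-based active learning [Balcan *et al.*, 2007]. At each width it doubles the number of terms until the data near the threshold can be fitted. The constants $C_2$ and $C_3$ are chosen in Appendix C.

**Algorithm 1** The LSE$_{\text{free}}$ algorithm

```
Input: grid D, threshold h, noise level σ, parameters ε, δ
Output: predicted set Ĥ
 1: U ← D, Ĥ ← ∅, J ← ⌊log₂(1/ε)⌋
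 2: for j = 0, …, J, as long as U ≠ ∅, do
 3:     τ_j ← C₂ 2^(−j) √Λ,  p_j ← 2^j ε / Λ
 4:     for r = 1, 2, 4, … do
 5:         draw ⌈C₃ r Λ / p_j⌉ independent uniform points of U
 6:         measure each one 4^j times and form its average ȳ
 7:         keep the points with |ȳ − h| ≤ 5τ_j
 8:         if none is kept then g_j ← h + 2τ_j; break
 9:         if some g in G_r has |g − ȳ| ≤ τ_j/2 at all kept points
10:             then g_j ← g; break
11:         if r ≥ n then g_j ← h + 2τ_j; break
12:     Ĥ ← Ĥ ∪ {x ∈ U : g_j(x) > h + τ_j}
13:     U ← {x ∈ U : |g_j(x) − h| ≤ τ_j}
```

**Theoretical analysis.** The error guarantee needs no model. The GP assumption enters when we compare the cost with that of the best policy.

**Theorem 3.** *LSE$_{\text{free}}$ takes its measurements in $O(\Lambda^2)$ batches and has the following properties.*

*(a) For every fixed $f:D\to\mathbb R$ with $\max_D|f-h|\le4\tau_0$, with probability at least $1-\delta$,*
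$$\mathrm{err}\le\frac Cn\sum_{x\in D}\min\Big\{1,\frac{\epsilon\sqrt\Lambda}{|f(x)-h|}\Big\}.$$

*(b) If $f$ is any stationary unit-variance GP, then $\mathbb E\,\mathrm{err}\le C\epsilon\sqrt\Lambda$. Moreover, for every $T$ such that $(T,\epsilon)$ is attainable on the grid $D$,*
$$\mathbb EN\le C\Lambda^{d+8}\,T.$$

Neither $k$ nor $T$ is an input. For these priors and this notion of error, knowing the kernel is therefore worth at most logarithmic factors. The statement concerns measurements only: line 9 searches over sets of frequencies, and we do not know how to perform it in polynomial time.

## 5 A Nonstationary Example

A source of variation may act weakly near the threshold and strongly at a point far from it. A policy can then learn it cheaply at the distant point, which LSE soon stops measuring. The next result shows that the loss can be polynomial.

**Theorem 4.** *Let $h=0$ and $\delta=\epsilon$. For every sufficiently small $\epsilon$, there is a centered Gaussian prior with unit variances on a two-dimensional grid of at most $C\epsilon^{-2}$ points such that:*

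1. *Some policy is $\epsilon$-accurate with probability at least $1-\epsilon$ and has $\mathbb EN\le C\Lambda\epsilon^{-2}$.*
2. *LSE with any $\alpha\in[\epsilon,\epsilon^{2/3}]$ has $\mathbb EN\ge c/(\Lambda\epsilon\alpha^2)$.*

For $\alpha$ of order $\epsilon\sqrt\Lambda$, the ratio of the two costs is at least $c/(\epsilon\Lambda^3)$. So stationarity cannot be dropped from Theorem 1.

## 6 Conclusion

For stationary unit-variance GPs on grids, with fixed dimension, noise level and threshold, measuring only unclassified points loses at most logarithmic factors in accuracy and expected cost. If the goal is a small misclassified fraction, the same is true of not knowing the kernel.

We have not optimized the logarithmic factors, and the constants deteriorate as $|h|$ grows. Scattered domains and implicit thresholds are not covered. It remains open whether the kernel-free guarantee can be achieved in polynomial time, and whether it can be strengthened to accuracy at every point.

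## A Proof of Theorem 1

This appendix assumes Theorem 2, which is proved independently in Appendix B. We use throughout that adaptive sampling and stopping leave the Gaussian posterior formulas unchanged, and that $\Pr\{|Z|\ge s\}\le e^{-s^2/2}$ for standard normal $Z$ and $s\ge0$.

**Lemma 1.** *For any centered Gaussian prior with unit variances, run LSE with $\alpha\ge\epsilon$ and any rule $x_t\in U_t$. Then:*

1. *The output is $\alpha$-accurate with probability at least $1-\delta$.*
2. *Always $N\le Ce^{3\Lambda}$, and $\beta_t\le C\Lambda$ for $t\le N+1$.*
3. *For $t\le N$, we have $\sigma_{t-1}(x_t)\ge c\alpha/\sqrt\Lambda$.*
4. *On an event $\mathcal B$ of probability at least $1-e^{-10\Lambda}$, we have $|f(x_t)-h|\le C\sqrt\Lambda\,\sigma_{t-1}(x_t)$ for all $t\le N$.*

*Proof.* Part 1 is the argument of Gotovos *et al.* [2013]. Since $\sum_tne^{-\beta_t/2}=\delta$, all intervals contain the true values with probability at least $1-\delta$. The classification rule then gives $\alpha$-accuracy.

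Because $x_t$ is unclassified, $Q_t(x_t)\supseteq[h-\alpha,h+\alpha]$. Hence $\sigma_{t-1}^2(x_t)\ge\alpha^2/\beta_t$. A point measured $j$ times has posterior variance at most $\sigma^2/j$, so every $t\le N$ satisfies
$$t\le n(1+\sigma^2\beta_t/\epsilon^2)\le Ce^{2\Lambda}(\Lambda+\log t).$$
This gives parts 2 and 3.

The same inclusion gives $|\mu_{t-1}(x_t)-h|\le\beta_t^{1/2}\sigma_{t-1}(x_t)$. A union bound over $t\le Ce^{3\Lambda}$ gives $|f(x_t)-\mu_{t-1}(x_t)|\le C\sqrt\Lambda\,\sigma_{t-1}(x_t)$ with the probability required in part 4. □

The next lemma combines the determinant identity of Srinivas *et al.* [2010] with a low-rank splitting as in Vakili *et al.* [2021].

**Lemma 2.** *Assume the hypotheses of Theorem 1. There is a constant $C_4\ge1$ with the following property. Let $C_4a\le s\le1$ and $\tau\ge a\sqrt\Lambda$. On $\mathcal A$, the number $M$ of steps with $x_t\in B(\tau)$ and $\sigma_{t-1}(x_t)>s$ satisfies $M\le C\Lambda\,r(\tau)/s^2$.*

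*Proof.* Define $v_x\in L^2(S)$ by $v_x(\theta)=e_\theta(x)$, so that $\langle v_x,v_{x'}\rangle=k(x-x')$. Let $(w_l)$ be an orthonormal basis of the space $W$ of Theorem 2, and put $\psi_l(\theta)=\mathbf 1_\Theta(\theta)\langle e_\theta|_{B(\tau)},w_l\rangle$. For $x\in B(\tau)$,
$$\Big\|v_x-\sum_lw_l(x)\psi_l\Big\|^2\le S(\Theta^c)+e^{-8\Lambda}\le3a^2 .$$

Let $K$ be the kernel matrix of the $M$ points, with repetitions. Projecting the $v_x$ onto the span of the $\psi_l$ and onto its orthogonal complement writes $K=K_1+K_2$. Both terms are positive semidefinite, with
$$\operatorname{rank}K_1\le r(\tau),\qquad\operatorname{tr}K_1\le M,\qquad\operatorname{tr}K_2\le3a^2M.$$

We have $\det(I+\sigma^{-2}K)=\prod_l(1+\sigma^{-2}s_l^2)$, where $s_l^2$ is the variance at the $l$th of these points given measurements at the earlier ones. Omitting measurements only increases variances, so $s_l>s$. By concavity of the logarithm and of $\log\det$,
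$$Ms^2\log(1+\sigma^{-2})\le\log\det(I+\sigma^{-2}K)\le r(\tau)\log(1+\sigma^{-2}M)+3\sigma^{-2}a^2M .$$
For large $C_4$, the last term is at most half of the left side. Lemma 1 gives $\log(1+\sigma^{-2}M)\le C\Lambda$, which completes the proof. □

To prove Theorem 1, group the steps by the value $s\in\{1/2,1/4,\dots\}$ for which $s<\sigma_{t-1}(x_t)\le2s$. By part 3 of Lemma 1, if $C_1$ is large then only groups with $s\ge C_4a$ are nonempty. On $\mathcal B$, the points of group $s$ lie in $B(C\sqrt\Lambda s)$. The complement of $\mathcal A\cap\mathcal B$ contributes at most $Ce^{3\Lambda}e^{-10\Lambda}\le C$ to $\mathbb EN$. Lemma 2 and Theorem 2 now give
$$\mathbb EN\le C+\sum_{s\ge C_4a}\frac{C\Lambda}{s^2}\,\Lambda^{d+4}\,\epsilon\sqrt\Lambda\,s\,T\le C\Lambda^{d+6}T,$$
because $\sum_s\epsilon/s\le C$. Accuracy is part 1 of Lemma 1. □

## B Proof of Theorem 2

Recall that $\rho(z)=\sqrt{1-k(z)^2}$. Products of positive definite functions are positive definite. So, for $t\ge0$, the function $e^{-t\rho^2}=e^{-t}e^{tk^2}$ is the Fourier transform of a symmetric probability measure $\nu_t$ on $\mathbb T^d$. We need two consequences.

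**(F1)** *The function $1/(\rho+a)$ is positive definite.* Indeed, $s\mapsto1/(\sqrt s+a)$ is completely monotone, and hence a positive mixture of the functions $e^{-ts}$.

**(F2)** *For a real even $u\in L^2(\mathbb T^d)$ with Fourier coefficients $\check u(z)$, let*
$$\mathcal E(u)=\sum_z\check u(z)^2(\rho(z)+a).$$
*Clipping $u$ to $[0,1]$ does not increase $\mathcal E(u)$.* To see this, combine $\rho=(4\pi)^{-1/2}\int_0^\infty(1-e^{-t\rho^2})t^{-3/2}dt$ with Parseval's identity. With $d\theta$ normalized to total mass one,
$$\mathcal E(u)=a\!\int\! u^2d\theta+\frac1{4\sqrt\pi}\int_0^\infty\!\!\iint\big(u(\theta+\omega)-u(\theta)\big)^2d\theta\,\nu_t(d\omega)\,\frac{dt}{t^{3/2}},$$
and clipping increases neither term.

**Lemma 3.** *Suppose that $k'$ and $k-k'$ are real positive definite functions, with $k'(0)=a^2\le1/4$. Put*
$$\mathcal I=\frac1n\sum_{z\in D-D}\frac{k'(z)^2}{\rho(z)+a}.$$
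*Every policy with $\mathbb EN\le T$ has $\mathbb E\,\mathrm{err}\ge c_1a-C\sqrt{T\mathcal I}$. The constants do not depend on $a$ or $C_0$.*

*Proof.* Write $f=g+\zeta$, with independent Gaussian parts whose kernels are $k-k'$ and $k'$. Let
$$U=\{x\in D:|g(x)-h|\le a\},\qquad K=(k'(x-x'))_{x,x'\in U}.$$

*Moments of $U$.* The variance of $g(x)$ lies in $[3/4,1]$, so $ca\le\Pr\{x\in U\}\le Ca$. For $z=x-x'$,
$$\operatorname{Var}(g(x')\mid g(x))\ge(1-a^2)-|k(z)-k'(z)|\ge\tfrac12\rho(z)^2-2a^2 .$$
This is at least $\rho(z)^2/4$ when $\rho(z)\ge4a$. In all cases, therefore, $\Pr\{x,x'\in U\}\le Ca^2/(\rho(z)+a)$. Summing gives
$$\mathbb E|U|\ge can,\qquad\mathbb E\|K\|_F^2\le Ca^2n^2\mathcal I.\tag{1}$$

*Explained variance.* Condition on $g$ and on the complete run of the policy. Then $\zeta|_U$ is Gaussian, with some mean $m$ and covariance $K-X$. The posterior formula gives
$$0\preceq X\preceq K,\qquad X\preceq\sigma^{-2}\sum_{t\le N}b_tb_t^{\top},\qquad b_t=(k'(x-x_t))_{x\in U}.$$
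The Cauchy–Schwarz inequality for covariances gives $b_tb_t^\top\preceq a^2K$.

For $s>0$, let $\Pi$ project onto the eigenvectors of $K$ with eigenvalue at most $s$. Then $\|\Pi b_t\|^2\le a^2s$, and the remaining eigenvalues sum to at most $\|K\|_F^2/s$. Hence
$$\operatorname{tr}X\le\inf_{s>0}\Big(\frac{\|K\|_F^2}{s}+\frac{Na^2s}{\sigma^2}\Big)=\frac{2a}\sigma\sqrt N\,\|K\|_F .$$
By (1) and Cauchy–Schwarz, $\mathbb E\operatorname{tr}X\le Ca^2n\sqrt{T\mathcal I}$.

*Errors.* Call $x\in U$ *undecided* if $X_{xx}\le a^2/2$ and $|m_x|\le a$. At such a point, $f(x)-h$ has conditional mean at most $2a$ in absolute value and conditional variance at least $a^2/2$. Either label is then wrong with probability at least an absolute constant.

The law of total variance gives $\mathbb E[m_x^2\mid g]=\mathbb E[X_{xx}\mid g]$. So the expected number of points of $U$ that are not undecided is at most
$$a^{-2}\,\mathbb E\sum_{x\in U}(2X_{xx}+m_x^2)=3a^{-2}\,\mathbb E\operatorname{tr}X\le Cn\sqrt{T\mathcal I}.$$
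Subtracting this from $\mathbb E|U|\ge can$ proves the lemma. □

**Lemma 4.** *For a suitable $C_0$, if $(T,\epsilon)$ is attainable, then there are a symmetric set $\Theta$ with $S(\Theta^c)\le2a^2$ and a real even function $\phi$ supported on $D-D$ such that*
$$\sum_z\phi(z)e_\theta(z)\ge c\quad\text{for all }\theta\in\Theta,\qquad\sum_z\phi(z)^2(\rho(z)+a)\le\frac{Ca^2T}{n}.$$

*Proof.* Let $\theta\sim S$, and let $\xi$ be independent and uniform on $R=\prod_i[-1/m_i,1/m_i]$. The law $\tilde S$ of $\theta+\xi$ on $\mathbb T^d$ has a bounded density. Set $\lambda=c_2/T$, where $c_2$ is chosen below.

*Step 1: a variational problem.* Over real even $u\in L^2(\mathbb T^d)$, minimize
$$\int(1-u)^2d\tilde S+\lambda n\,\mathcal E(u).$$
This functional is continuous and strongly convex, so it has a unique minimizer $u$. By (F2), we may take $0\le u\le1$ everywhere. Define
$$M=\int(1-u)\,d\tilde S,\qquad\tilde k(z)=\int(1-u(\omega))e_\omega(z)\,\tilde S(d\omega).$$
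Differentiating in the directions $\cos(\omega\cdot z)$ and $u$ gives
$$\tilde k(z)=\lambda n\,\check u(z)(\rho(z)+a),\qquad\lambda n\,\mathcal E(u)=\int u(1-u)\,d\tilde S\le M.\tag{2}$$
It follows that
$$\sum_z\frac{\tilde k(z)^2}{\rho(z)+a}=\lambda^2n^2\mathcal E(u)\le\lambda nM.\tag{3}$$

*Step 2: removing the smoothing.* Let $\bar u(\theta)=\mathbb E_\xi\,u(\theta+\xi)$, and let $\bar k$ be the kernel with spectral measure $(1-\bar u)S$. This measure is symmetric, is dominated by $S$, and has mass $M$. We claim that
$$\sum_{z\in D-D}\frac{\bar k(z)^2}{\rho(z)+a}\le C\lambda nM.\tag{4}$$

For $b\in\{1,2\}$, put
$$w_b(z)=\exp\Big(-\frac b2\sum_i\frac{z_i^2}{m_i^2}\Big),\qquad\Gamma_b(\omega)=\sum_z\frac{w_b(z)\,e_\omega(z)}{\rho(z)+a}.$$
By (F1) and Poisson summation, $\Gamma_b$ is the convolution of a positive measure, the same for both values of $b$, with the periodized density of $\mathcal N(0,b\operatorname{diag}(m_i^{-2}))$.

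The $\mathcal N(0,I)$ density at $y$ is at most $2^{d/2}e^{|\eta|^2/2}$ times the $\mathcal N(0,2I)$ density at $y+\eta$. After rescaling, periodizing and convolving, this yields
$$\Gamma_1(\omega)\le C\,\Gamma_2(\omega+\eta)\qquad\text{for all }\omega\text{ and all }\eta\in2R.$$
Let $(\theta',\xi')$ be an independent copy of $(\theta,\xi)$, and let $Y=(1-u(\theta+\xi))(1-u(\theta'+\xi'))\ge0$. Then
$$\sum_z\frac{w_1(z)\bar k(z)^2}{\rho(z)+a}=\mathbb E\big[Y\,\Gamma_1(\theta-\theta')\big]\le C\,\mathbb E\big[Y\,\Gamma_2(\theta+\xi-\theta'-\xi')\big]=C\sum_z\frac{w_2(z)\tilde k(z)^2}{\rho(z)+a}.$$
We have $w_1\ge e^{-d/2}$ on $D-D$ and $w_2\le1$ everywhere, so (3) implies (4).

*Step 3: the mass $M$ is small.* Suppose that $M\ge a^2$. Then $k'=(a^2/M)\bar k$ satisfies the hypotheses of Lemma 3, and (4) gives $\mathcal I\le C\lambda a^4/M\le C\lambda a^2$. Attainability implies
$$\epsilon\ge c_1a-C\sqrt{c_2}\,a\ge c_1a/2,$$
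provided $c_2$ is small enough. This is impossible once $C_0>2/c_1$. Hence $M<a^2$, and (2) gives $\mathcal E(u)\le Ca^2T/n$.

*Step 4: the filter.* Let $\Theta=\{\bar u\ge1/2\}$. Markov's inequality gives $S(\Theta^c)\le2M\le2a^2$. Define
$$\phi(z)=\check u(z)\prod_i(1-|z_i|/m_i)_+ .$$
It has the required support, and it satisfies the second inequality because $|\phi|\le|\check u|$.

Its Fourier transform is the convolution of $u$ with a product of Fejér kernels. The Fejér kernel of order $m$ is nonnegative, and is at least $0.9m$ on $[-1/m,1/m]$. Since $u\ge0$,
$$\sum_z\phi(z)e_\theta(z)\ge(0.9/\pi)^d\,\bar u(\theta),$$
which proves the first inequality. □

We now prove Theorem 2, with $\Theta$ and $\phi$ from Lemma 4.

*Splitting the filter.* Let $s_i=2^ia$ for $0\le i\le I=\lceil\log_2(2/a)\rceil$. Let $\phi_i$ be the restriction of $\phi$ to $\{z:s_i/2<\rho(z)+a\le s_i\}$, and write $\hat\phi_i(\theta)=\sum_z\phi_i(z)e_\theta(z)$. Then $\phi=\sum_i\phi_i$ and
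$$\|\phi_i\|_2^2\le\frac{Ca^2T}{ns_i}.\tag{5}$$
Because $I+1\le C\Lambda$, every $\theta\in\Theta$ has an index $i$ with $|\hat\phi_i(\theta)|\ge\kappa$, where $\kappa=c/\Lambda$.

*The event $\mathcal A$.* For an integer $p$, let $D^+$ be the set of points reachable from $D$ by at most $p$ steps in $D-D$. Thus $|D^+|\le(2p+1)^dn$. Choose $p\le C\Lambda$ such that $2^{-p}|D^+|^{1/2}\le e^{-4\Lambda}$. Points outside $D$ are used only in the analysis.

For any $y,y'$, one of the two variables $f(y)\pm f(y')$ has variance $2-2|k(y-y')|\le2\rho(y-y')^2$. By a union bound, for a suitable $C_5$ the event
$$\mathcal A=\Big\{\big||f(y)|-|f(y')|\big|\le C_5\sqrt\Lambda\,\rho(y-y')\ \text{ for all }y,y'\in D^+\Big\}$$
has probability at least $1-e^{-10\Lambda}$.

*The subspace.* Fix $\tau\ge a\sqrt\Lambda$, and define
$$V_i=\Big\{y\in D^+:\big||f(y)|-|h|\big|\le\tau+pC_5\sqrt\Lambda\,s_i\Big\},\qquad A_i=(\phi_i(y-y'))_{y,y'\in V_i}.$$
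The matrix $A_i$ is real and symmetric, with $\|A_i\|_F^2\le|V_i|\,\|\phi_i\|_2^2$. Let $W_i\subseteq\mathbb C^{V_i}$ be spanned by its eigenvectors whose eigenvalues exceed $\kappa/2$ in absolute value. Let $W$ be the sum of the restrictions of the $W_i$ to $B(\tau)$. Then
$$\dim W\le r(\tau):=\frac4{\kappa^2}\sum_i|V_i|\,\|\phi_i\|_2^2 .$$

Each $f(y)$ is standard normal, so $\mathbb E|V_i|\le C\Lambda^dn(\tau+\Lambda^{3/2}s_i)$. With (5), this gives
$$\mathbb E\,r(\tau)\le C\Lambda^{d+2}a^2T\Big(\frac\tau a+\Lambda^{5/2}\Big)\le C\Lambda^{d+4}\epsilon\tau T .$$

*The approximation.* Work on $\mathcal A$. Take $\theta\in\Theta$ and an index $i$ with $|\hat\phi_i(\theta)|\ge\kappa$. Any path that starts in $B(\tau)$ and takes at most $p$ steps in the support of $\phi_i$ stays inside $V_i$. Hence, at points of $B(\tau)$, applying $A_i^p$ agrees with convolving $p$ times by $\phi_i$ on all of $\mathbb Z^d$. In particular,
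$$\big(A_i^p\,e_\theta|_{V_i}\big)(x)=\hat\phi_i(\theta)^p\,e_\theta(x)\qquad\text{for }x\in B(\tau).$$
The vector $A_i^pe_\theta|_{V_i}$ is within $(\kappa/2)^p|V_i|^{1/2}$ of $W_i$. Dividing by $\hat\phi_i(\theta)^p$ and restricting to $B(\tau)$ shows that $e_\theta|_{B(\tau)}$ is within $2^{-p}|D^+|^{1/2}\le e^{-4\Lambda}$ of $W$. □

## C Proof of Theorem 3

**Lemma 5.** *Assume the hypotheses of Theorem 2. There is an event $\mathcal A'\subseteq\mathcal A$ of probability at least $1-3e^{-10\Lambda}$ on which the following holds. For every $\tau\ge a\sqrt\Lambda$ and every positive integer $r\ge r(\tau)$, some $g\in\mathcal G_r$ satisfies $|f-g|\le C_6\epsilon\sqrt\Lambda$ on $B(\tau)$.*

*Proof.* Since $\Theta$ is symmetric, the spectral representation splits $f=f_1+f_2$ into real Gaussian processes with spectral measures $S|_\Theta$ and $S|_{\Theta^c}$. The variance of $f_2$ is at most $2a^2$. So $\max_D|f_2|\le C\epsilon\sqrt\Lambda$, except with probability $e^{-10\Lambda}$.

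Let $F:L^2(S|_\Theta)\to\mathbb C^D$ be the map $Fb=\int_\Theta b(\theta)e_\theta\,dS$. The covariance of $f_1|_D$ is $FF^*$. Put $b=F^*(FF^*)^+f_1|_D$, where $+$ denotes the pseudoinverse. Then $Fb=f_1|_D$ almost surely, and $\|b\|^2$ is chi-squared with at most $n$ degrees of freedom. Hence $\int_\Theta|b|\,dS\le C\sqrt{n\Lambda}$, except with probability $e^{-10\Lambda}$. Let $\mathcal A'$ be the intersection of $\mathcal A$ with these two events.

Project the vectors $e_\theta|_{B(\tau)}$, for $\theta\in\Theta$, onto $W$. Among the projections, choose a basis of their span whose determinant has modulus at least half the supremum. This is an approximate barycentric spanner [Awerbuch and Kleinberg, 2008]. It has at most $\min\{r(\tau),n\}$ elements. By Cramer's rule, every projection has coefficients $\gamma_l(\theta)$ of modulus at most 2 in this basis.

Round the chosen frequencies to points $\theta_l$ of $(2\pi/q)\mathbb Z^d$. Each exponential changes by at most $\pi dn/q\le e^{-4\Lambda}$ on $D$. So, on $B(\tau)$ and for all $\theta\in\Theta$,
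$$\Big|e_\theta-\sum_l\gamma_l(\theta)e_{\theta_l}\Big|\le(1+4n)e^{-4\Lambda}.$$
Integrate against $b\,dS$ and take real parts. This gives $g\in\mathcal G_r$ with $|f_1-g|\le Cn^{3/2}\sqrt\Lambda\,e^{-4\Lambda}\le C\epsilon\sqrt\Lambda$ on $B(\tau)$. □

Each pass through lines 5–11 of Algorithm 1 is one batch, and $r<2n$ always. There are thus $O(\Lambda^2)$ batches. If stage $j$ ends at the value $r$, it uses at most
$$Cr\Lambda^22^j/\epsilon\tag{6}$$
measurements. In particular, $N\le Cn\Lambda^2/\epsilon^2\le Ce^{3\Lambda}$ always.

Call $x$ *lost at stage $j$* if it belongs to $U\cap B(4\tau_j)$ at the start of that stage and $|g_j(x)-f(x)|>\tau_j$.

**Lemma 6.** *For large enough $C_3$, and then large enough $C_2$, the following hold for every fixed $f$ with probability at least $1-2e^{-10\Lambda}$. At each stage $j$, every average is within $\tau_j/4$ of the true value, and at most $p_j|U|$ points are lost.*

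*Proof.* An average at stage $j$ has standard deviation $\sigma2^{-j}=\sigma\tau_j/(C_2\sqrt\Lambda)$. The first claim follows from a union bound over at most $Ce^{3\Lambda}$ averages.

The second claim is an Occam argument [Blumer *et al.*, 1987]. Fix $f$ and the history before a batch. For $g\in\mathcal G_r$, let
$$E_g=\{x\in U\cap B(4\tau_j):|g(x)-f(x)|>\tau_j\}.$$
There are at most $q^{dr}$ choices of frequencies modulo $2\pi$. Given these, $E_g$ is determined by the signs of $2n$ affine functions of $2r$ coefficients, and there are at most $(4n+1)^{2r}$ such sign patterns. So there are at most $e^{Cr\Lambda}$ distinct sets $E_g$.

The batch misses a given set of more than $p_j|U|$ points with probability at most $e^{-C_3r\Lambda}$. For large $C_3$, every batch therefore hits every such $E_g$, except with total probability $e^{-10\Lambda}$.

A drawn point of $E_g$ is kept in line 7 and has $|g-\bar y|>3\tau_j/4$. Thus a function chosen in line 8 or line 10 has $|E_g|\le p_j|U|$; note that constants belong to $\mathcal G_r$.

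Finally, $q\ge\max_im_i$, so some $n$ of the allowed exponentials form a basis of $\mathbb C^D$. Hence $f|_D\in\mathcal G_r$ for $r\ge n$, and line 11 never sets $g_j$ when the averages are accurate. □

We also take $C_2\ge\max\{C_0,4C_6\}$, and large enough that a unit-variance GP has $\max_D|f-h|\le4\tau_0$ except with probability $e^{-10\Lambda}$. Note that $C_2\epsilon\sqrt\Lambda\le\tau_J\le2C_2\epsilon\sqrt\Lambda$.

*Error.* Suppose that $D=B(4\tau_0)$ and that the event of Lemma 6 holds. We claim that a point of $U$ that has not been lost before stage $j$ lies in $B(4\tau_j)$. This holds for $j=0$. Consider such a point that is also not lost at stage $j$. If it leaves $U$, then $|g_j-h|>\tau_j\ge|g_j-f|$ there, and its label is correct. If it stays, then $|f-h|\le2\tau_j=4\tau_{j+1}$, which proves the claim.

Write $\pi(\tau)=|B(\tau)|/n$, and let $\ell_j$ be the fraction of $D$ lost before stage $j$. The claim and Lemma 6 give
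$$\ell_{j+1}\le\ell_j+p_j\big(\pi(4\tau_j)+\ell_j\big).$$
Since $\sum_jp_j\le2$,
$$\mathrm{err}\le\pi(2\tau_J)+e^2\sum_{j=0}^Jp_j\,\pi(4\tau_j).\tag{7}$$
For each $x$, the sum of $p_j$ over the stages with $x\in B(4\tau_j)$ is a geometric sum, bounded by $2\min\{1,4\tau_0\epsilon/|f(x)-h|\}$. This proves (a).

For a unit-variance GP, $\mathbb E\,\pi(\tau)\le\tau$ and $p_j\tau_j=C_2\epsilon/\sqrt\Lambda$. Taking expectations in (7) and adding the failure probabilities gives $\mathbb E\,\mathrm{err}\le C\epsilon\sqrt\Lambda$.

*Cost.* Now let $(T,\epsilon)$ be attainable, and assume in addition that $\mathcal A'$ holds. Points kept at stage $j$ lie in $B(6\tau_j)$. The function supplied by Lemma 5 is within $\tau_j/4$ of $f$ there, so it passes the test in line 9. Stage $j$ therefore ends with $r\le\max\{1,2r(6\tau_j)\}$.

It remains to account for the term 1 in this maximum. If $B(\tau)$ is nonempty, then $r(\tau)\ge1$, because $\Theta$ is nonempty and $e_\theta|_{B(\tau)}$ has norm at least one. In particular, $r(6\tau_0)\ge1$. A stage $j\ge1$ is reached only if stage $j-1$ kept a point, since line 8 leads to an empty $U$. In that case $r(6\tau_{j-1})\ge1$. By (6),
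$$N\le\frac{C\Lambda^2}\epsilon\sum_{j=0}^J2^j\,r(6\tau_j).$$
Theorem 2 gives $2^j\,\mathbb E\,r(6\tau_j)\le C\Lambda^{d+9/2}\epsilon T$, and $J+1\le C\Lambda$. The failure events contribute at most $Ce^{3\Lambda}e^{-10\Lambda}\le C$. Hence $\mathbb EN\le C\Lambda^{d+8}T$, which completes (b). □

## D Proof of Theorem 4

Let $M=\lceil1/\epsilon\rceil$, and let $w_1,\dots,w_{8M}$ be equally spaced unit vectors in $\mathbb R^2$. Draw independent standard Gaussian vectors $\xi\in\mathbb R^2$ and $v\in\mathbb R^M$. For $1\le i\le M$ and $1\le l\le8M$, set
$$f(i,0)=v_i,\qquad f(i,l)=\sqrt{1-\epsilon}\,\langle\xi,w_l\rangle+\sqrt\epsilon\,v_i .$$
All variances equal one, and $\Lambda$ is of order $\log(1/\epsilon)$.

*Part 1.* Give an average of $j$ measurements the confidence radius $C\sqrt{\Lambda/j}$. With probability at least $1-e^{-10\Lambda}$, all the intervals used below are valid.

At each $(i,0)$, double the number of measurements until the radius is at most $\sqrt\epsilon/10$. Then continue until the interval excludes zero or has radius at most $\epsilon$. With valid intervals this costs at most
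$$C\Lambda\big(\epsilon^{-1}+\max\{|v_i|,\epsilon\}^{-2}\big),$$
whose expectation is at most $C\Lambda/\epsilon$.

Next, measure two points $(1,l)$ with orthogonal $w_l$ to radius $\epsilon/10$. Each $\sqrt\epsilon\,v_i$ is now known to within $\epsilon/10$, and two orthogonal coordinates of $\sqrt{1-\epsilon}\,\xi$ are known to within $\epsilon/5$. So every $f(i,l)$ with $l\ge1$ is known to within $\epsilon$.

Labeling by estimated signs is therefore $\epsilon$-accurate. The cost never exceeds $C\Lambda\epsilon^{-3}$, so the failure event is negligible and $\mathbb EN\le C\Lambda\epsilon^{-2}$.

*Part 2.* Suppose that a point $x$ with $|f(x)|\le\alpha$ is classified at step $t$ while $\sigma_{t-1}(x)\ge2\alpha\beta_t^{1/2}$. The classification rule implies
$$|f(x)-\mu_{t-1}(x)|\ge\beta_t^{1/2}\sigma_{t-1}(x)-2\alpha\ge(\beta_t^{1/2}-\beta_t^{-1/2})\,\sigma_{t-1}(x).$$
The probability that this happens for any $x$ and $t$ is at most $\sum_tne^{1-\beta_t/2}=e\delta$.

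For small $\epsilon$, the following thus hold together with probability at least $1/4$:

- no such classification occurs;
- the event $\mathcal B$ of Lemma 1 holds;
- $1\le|\xi|\le2$;
- at least $M/10$ rows have $1\le|v_i|\le2$.

Fix one of these rows. By $\mathcal B$, the point $(i,0)$ is measured only while its posterior variance is at least $c/\Lambda$, and hence at most $C\Lambda$ times.

The function $w\mapsto\sqrt{1-\epsilon}\,\langle\xi,w\rangle+\sqrt\epsilon\,v_i$ is 2-Lipschitz and changes sign on the unit circle. So some $x=(i,l)$ with $l\ge1$ has $|f(x)|\le\epsilon\le\alpha$. When this point is classified, its posterior variance is at most $4\alpha^2\beta_t\le C\alpha^2\Lambda$.

Let $N_i$ count the measurements in row $i$ at points other than $(i,0)$. Even if $\xi$ and all the other $v_{i'}$ were revealed, the posterior variance of $f(x)$ would be at least
$$\frac{\epsilon}{1+\sigma^{-2}(C\Lambda+\epsilon N_i)}.$$
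Comparing the two bounds gives $N_i\ge c/(\alpha^2\Lambda)-C\Lambda/\epsilon$. Since $\alpha\le\epsilon^{2/3}$, the first term dominates for small $\epsilon$. Summing over at least $M/10$ rows proves $\mathbb EN\ge c/(\Lambda\epsilon\alpha^2)$. □
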